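# Randomized Gaussian Process Upper Confidence Bound Is Asymptotically Bayes-Optimal on Every Finite Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved randomized Gaussian process upper confidence bound (IRGP-UCB) is a Bayesian optimization method that draws its confidence parameter from a shifted exponential distribution. On a finite domain, Takeno, Inatsu, and Karasuyama bounded its expected cumulative regret by $O(\sqrt{T\gamma_T\log|\mathcal X|})$, where $\gamma_T$ is the maximum information gain. We prove that the regret of the same algorithm, under the same assumptions, equals $(\kappa+o(1))\sigma^2\log^2T$. Here $\sigma^2$ is the noise variance and $\kappa$ is an explicit function of the kernel, which may be singular. No algorithm has a smaller constant, even if it knows $T$. The same limit holds for almost every realization of the confidence parameters, and we also give an explicit bound for finite horizons. Finally, for nonsingular kernel matrices, every nondecreasing deterministic schedule loses a factor of at least two, and $1/2$ is the only optimal rate for the exponential distribution.

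## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function through a sequence of noisy evaluations. It typically models the function by a Gaussian process (GP) and uses the posterior to decide where to evaluate next. We study the setting in which the function is drawn from this model.

The GP upper confidence bound (GP-UCB) rule of Srinivas et al. (2010) adds a multiple of the posterior standard deviation to the posterior mean. Its classical guarantee needs a multiplier that grows with time. Berk et al. (2020) proposed drawing the multiplier at random. Takeno et al. (2023, 2024) then showed that, on a finite domain, one fixed distribution can serve all iterations. Their algorithm, IRGP-UCB, has Bayesian cumulative regret (BCR) at most $\sqrt{C_1C_2T\gamma_T}$, which is of order $\sqrt{T\log T}$ for a fixed domain.

We determine the asymptotic regret of this algorithm exactly. For every positive semidefinite kernel on a finite domain,
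$$
\kappa\sigma^2\log^2T-O(\log T\log\log T)\le \mathrm{BCR}_T\le \kappa\sigma^2\log^2T+O\big(\log^{3/2}T\sqrt{\log\log T}\big),
$$
and the left inequality holds for all algorithms. We obtain the same leading term conditionally on the randomness of the algorithm. We also prove a finite-horizon bound with explicit constants and no factor $\sqrt T$.

These results let us measure what randomization achieves. Takeno et al. (2024) gave a two-point instance on which a constant confidence parameter incurs linear regret. We show that increasing the parameter does not close the gap to IRGP-UCB. For every nonsingular kernel matrix, the best nondecreasing schedule has asymptotically twice the regret of IRGP-UCB.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the theorems and proves the lemma on which the upper bounds rest. The appendices contain the remaining proofs.

### 1.1 Related Work

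Recent refinements of GP regret bounds mainly concern continuous domains. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain high-probability bounds of order $\sqrt T$, up to logarithms, for GP-UCB and Thompson sampling. Zheng (2026) bounds the BCR of IRGP-UCB by $O(\sqrt{T\log T}\log\log T)$ for squared exponential and smooth Matérn kernels. For finite domains, that paper recovers the bound of Takeno et al. for a new algorithm.

The closest work on exact asymptotics is Lai (1987). For exponential-family bandits whose prior has sufficiently regular densities, Lai identifies the optimal Bayes risk as a constant times $\log^2T$, and attains it with a UCB rule that uses the horizon. For a nonsingular kernel matrix, our $\kappa\sigma^2$ is Lai's constant evaluated at a Gaussian prior, and we do not claim that formula as new. Kaufmann (2018) extends the lower bound for product priors and compares index policies with it numerically.

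Atsidakou et al. (2023) prove finite-time $O(\log^2T)$ bounds for independent arms, with a horizon-dependent confidence level and a larger constant. Their bound for linear bandits has a further factor, the mean of a clipped inverse gap, and they note that no prior-dependent lower bound is available in that setting. Theorems 4.1 and 4.2 give matching bounds for every finite-armed linear bandit with a centered Gaussian prior. They contrast with the frequentist setting, where optimism can be far from asymptotically optimal (Lattimore and Szepesvári, 2017).

Several of our tools have precedents. Vaswani et al. (2020) analyze random confidence multipliers in the frequentist setting. The comparison of the maximum of $f$ with the maximum of a randomized UCB is due to Takeno et al. (2023), and Zheng (2026) expresses it through the largest standardized posterior error. Charging underestimation to other draws of the algorithm resembles the analysis of Thompson sampling by Agrawal and Goyal (2013). Our lower bound adapts the change of measure of Lai and Robbins (1985), in the form given by Lattimore and Szepesvári (2020, Chapter 16).

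## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X$ be a finite set with $N=|\mathcal X|\ge2$. At iteration $t$, an algorithm queries $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. It may use past observations and internal randomness independent of $f$ and the noise. The history $\mathcal H_t$ consists of the data and internal randomness of the first $t$ iterations. We write $n_t(x)$ for the number of queries of $x$ in those iterations.

### 2.2 Regularity Assumptions

Throughout, $f\sim\mathcal{GP}(0,k)$, where $k$ is positive semidefinite and $k(x,x)\le1$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ and is independent of $f$. The $N\times N$ kernel matrix $K$ may be singular.

Choose $\phi_x\in\mathbb R^N$ with $\phi_x^\top\phi_z=k(x,z)$, so that $f(x)=\phi_x^\top\theta$ with $\theta\sim\mathcal N(0,I)$. With $\Lambda_t=I+\sigma^{-2}\sum_{i\le t}\phi_{x_i}\phi_{x_i}^\top$, the posterior mean and variance are
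$$
\mu_t(x)=\sigma^{-2}\phi_x^\top\Lambda_t^{-1}\sum_{i\le t}\phi_{x_i}y_i,\qquad \sigma_t^2(x)=\phi_x^\top\Lambda_t^{-1}\phi_x .
$$

Fix an order on $\mathcal X$ for breaking ties. For each vertex of the polytope $\mathrm{conv}\{\phi_x\}$, take the first input having that feature vector, and let $\mathcal V$ be the set of these inputs. Then $\max_{\mathcal X}f=\max_{\mathcal V}f$, and $\mathcal V=\mathcal X$ if $K$ is nonsingular. We assume $|\mathcal V|\ge2$, since otherwise every algorithm has zero regret.

### 2.3 Regret

The values of $f$ on $\mathcal V$ are almost surely distinct. Let $x^*$ be the maximizer in $\mathcal V$, and put
$$
\Delta_z=f(x^*)-f(z),\qquad r_t=\Delta_{x_t},\qquad R_T=\sum_{t\le T}r_t,\qquad \mathrm{BCR}_T=\mathbb E[R_T].
$$
We write $\Delta$ and $\Delta'$ for the gaps of the second-best and third-best elements of $\mathcal V$, with $\Delta'=\infty$ if $|\mathcal V|=2$.

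**Maximum information gain.** Let $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det\Lambda_T$ and $C_1=2/\log(1+\sigma^{-2})$. Every query sequence satisfies (Srinivas et al., 2010, Lemmas 5.3 and 5.4)
$$
\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T. \tag{1}
$$

Our asymptotic results depend instead on how often two inputs nearly tie for the maximum.

**Definition 2.1 (Tie constant).** For distinct $x,z\in\mathcal V$, let
$$
\rho_{xz}=\frac{\Pr\big(f(x)=\max_{\mathcal X}f\ \big|\ f(x)-f(z)=0\big)}{\sqrt{2\pi}\,\|\phi_x-\phi_z\|}.
$$
Let $\mathcal P$ be the set of ordered pairs $(x,z)\in\mathcal V^2$ for which $\phi_z$ is not a scalar multiple of $\phi_x$. Define
$$
\kappa=\frac12\sum_{(x,z)\in\mathcal P}\rho_{xz}.
$$

The excluded pairs are those for which querying $x$ also reveals $f(z)$. For two inputs with unit variance and correlation $c\in(-1,1)$, we have $\kappa=1/(2\sqrt{\pi(1-c)})$, whereas $\kappa=0$ at $c=-1$.

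If $K$ has rank at least two, then $\kappa>0$. Indeed, a nonzero vertex $\phi_x$ then has an edge leaving the line $\mathbb R\phi_x$, and $\rho_{xz}>0$ for every edge $[\phi_x,\phi_z]$.

### 2.4 GP-UCB

Given confidence parameters $\beta_t\ge0$, GP-UCB queries the first maximizer of $\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)$.

## 3 Algorithm

IRGP-UCB has a shift $s\ge0$ and a rate $\lambda>0$. At iteration $t$, it performs three steps.

1. Draw $\zeta_t$ afresh, with $\zeta_t-s\sim\mathrm{Exp}(\lambda)$, and set $b_t=\zeta_t^{1/2}$.
2. Query the first maximizer $x_t$ of $\mu_{t-1}(x)+b_t\sigma_{t-1}(x)$.
3. Update the posterior with $(x_t,y_t)$.

We call $s=2\log(N/2)$ and $\lambda=1/2$ the *standard parameters*. For them, Theorem 4.1 of Takeno et al. (2024) states that
$$
\mathrm{BCR}_T\le\sqrt{C_1C_2T\gamma_T},\qquad C_2=2+2\log(N/2). \tag{2}
$$

IRGP-UCB almost surely queries only elements of $\mathcal V$ (Lemma D.1). In its analysis, all inputs therefore range over $\mathcal V$.

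## 4 Regret Analysis

We treat the expected regret first, then the conditional expected regret, and lastly other choices of the confidence parameter. Let $T\ge3$, $L=\log T$, and $\ell=\log\log T$. Unspecified constants may depend on $K,\sigma,s,\lambda$, but not on $T$ or $\delta$. For $G\sim\mathcal N(0,1)$, write $\bar\Phi(u)=\Pr(G>u)$ and $\psi(u)=\mathbb E[(G-u)_+]$.

### 4.1 Expected Regret Bounds

The proof of (2) pays for the confidence width at every iteration, including those that query $x^*$. These widths sum to order at least $\sqrt T$. To go below that order, we charge the failures of the UCB only to queries that give up posterior mean in exchange for variance.

Call $w$ *exploratory at iteration $t$* if some input $y$ satisfies
$$
\mu_{t-1}(y)\ge\mu_{t-1}(w)\quad\text{and}\quad\sigma_{t-1}(y)<\sigma_{t-1}(w).
$$
We call such a $y$ a *witness*. Let $I_t$ be the indicator that $x_t$ is exploratory. If $I_t=1$, the selection rule shows that a witness satisfies
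$$
0\le\mu_{t-1}(y)-\mu_{t-1}(x_t)\le b_t\sigma_{t-1}(x_t). \tag{3}
$$
Put $Z_t(x)=(f(x)-\mu_{t-1}(x))/\sigma_{t-1}(x)$, with $Z_t(x)=0$ if $\phi_x=0$, and let $\bar Z_t=\max_xZ_t(x)$.

**Lemma 4.1.** Run IRGP-UCB with $s\ge0$ and $0<\lambda\le1/2$. There are random variables $\xi_t\ge0$ such that
$$
r_t\le\xi_t+\big(\max\{b_t,\bar Z_t\}-Z_t(x_t)\big)\sigma_{t-1}(x_t), \tag{4}
$$
$$
\mathbb E[\xi_t\mid\mathcal H_{t-1}]\le c_0\,\mathbb E\big[I_t\,\sigma_{t-1}(x_t)\min\{1,\zeta_t^{-1}\}\mid\mathcal H_{t-1}\big]. \tag{5}
$$
Here $c_0=Ne^{-\lambda s}/(4\lambda)$, which equals $1$ for the standard parameters.

*Proof.* Condition on $\mathcal H_{t-1}$. For $u\ge0$, let $v(u)=\max_x\{\mu_{t-1}(x)+u\sigma_{t-1}(x)\}$ and let $x(u)$ be the first maximizer. Thus $x_t=x(b_t)$. With $a=\max\{b_t,\bar Z_t\}$, define
$$
\xi_t=v(a)-\mu_{t-1}(x_t)-a\sigma_{t-1}(x_t)\ge0 .
$$
Since $f(x^*)\le v(a)$, inequality (4) follows.

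The function $v$ is piecewise linear, with slope $\sigma_{t-1}(x(u))$ outside a finite set. Hence
$$
\xi_t=\int_{b_t}^{a}\big(\sigma_{t-1}(x(u))-\sigma_{t-1}(x_t)\big)\,du. \tag{6}
$$
Suppose that the integrand is positive at $u$. Because $x_t$ is a maximizer at level $b_t$, we then have $\mu_{t-1}(x_t)\ge\mu_{t-1}(x(u))$. So $x(u)$ is exploratory.

Let $I(u)$ be the indicator that $x(u)$ is exploratory. It depends only on $u$ and the history. Since $b_t$ and $f$ are conditionally independent, Fubini's theorem gives
$$
\mathbb E[\xi_t\mid\mathcal H_{t-1}]\le\int_{\sqrt s}^\infty\Pr(b_t<u)\,\Pr(\bar Z_t>u\mid\mathcal H_{t-1})\,I(u)\,\sigma_{t-1}(x(u))\,du .
$$
On this range, $b_t$ has density $p(u)=2\lambda ue^{-\lambda(u^2-s)}$, and $\Pr(b_t<u)\le\min\{1,u^2\}$. As $\lambda\le1/2$,
$$
\Pr(\bar Z_t>u\mid\mathcal H_{t-1})\le N\bar\Phi(u)\le\frac{Ne^{-u^2/2}}{\sqrt{2\pi}\,u}\le\frac{c_0\,p(u)}{u^2}.
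$$
The integral is therefore at most $c_0\int p(u)\min\{1,u^{-2}\}I(u)\sigma_{t-1}(x(u))\,du$, which is the right side of (5). ∎

By (3), an exploratory query occurs only while two inputs remain hard to tell apart. This makes the sum of the $\xi_t$ a lower-order term and leads to our main theorem.

**Theorem 4.1 (BCR upper bound).** For every positive semidefinite kernel with $k(x,x)\le1$ on a finite domain, IRGP-UCB with any fixed $s\ge0$ and $0<\lambda\le1/2$ satisfies
$$
\mathrm{BCR}_T\le\frac{\kappa\sigma^2}{2\lambda}\log^2T+O\big(\log^{3/2}T\sqrt{\log\log T}\big).
$$

Appendix A.1 contains the proof. At $\lambda=1/2$, the leading constant is the best possible.

**Theorem 4.2 (BCR lower bound).** For every such kernel, there is a constant $C=C(K,\sigma)$ such that, for every $T\ge3$ and every algorithm, including those that depend on $T$,
$$
\mathrm{BCR}_T\ge\kappa\sigma^2\log^2T-C\log T\log\log T .
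$$

The proof is in Appendix A.2. Together, the two theorems give $\mathrm{BCR}_T/\log^2T\to\kappa\sigma^2$ for the standard parameters. The shift does not affect this limit, so the smaller shifts used in the experiments of Takeno et al. (2024) are covered as well.

The constant has a simple informal explanation. After $n$ queries, the runner-up is selected roughly when $\zeta_t>n\Delta^2/\sigma^2$. At $\lambda=1/2$, this has probability proportional to $e^{-n\Delta^2/(2\sigma^2)}$. The runner-up therefore receives about $2\sigma^2\Delta^{-2}\log(T\Delta^2)$ queries. This is the allocation that Lai's rule obtains by using the horizon.

The remainder in Theorem 4.1 depends on the domain. Our next bound makes all dependence explicit.

**Theorem 4.3 (Finite-horizon BCR bound).** Let $h=\sqrt{2\log(NT^2)}$ and $d_{\min}=\min_{x\ne z\in\mathcal V}\|\phi_x-\phi_z\|$. With the standard parameters, for every $T\ge3$,
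$$
\begin{aligned}
\mathrm{BCR}_T&\le 7h\,\mathbb E\Big[\min\Big\{\sqrt{C_1T\gamma_T},\ \frac{4hC_1\gamma_T}{\Delta}\Big\}\Big]+3h\\
&\le\frac{252\sqrt{\log N}}{d_{\min}^2}\,C_1\gamma_T\,h^2\log T+3h .
\end{aligned}
$$

We prove this in Appendix A.3. The first line is analogous to the linear-bandit bound of Atsidakou et al. (2023), but the confidence parameter here does not depend on $T$.

For example, take the squared exponential kernel on a regular grid of $N$ points in $[0,1]^d$. Then $d_{\min}^{-2}$ is of order $N^{2/d}$, and $\gamma_T$ is polylogarithmic in $T$. Up to logarithms, Theorem 4.3 improves on (2) once $T\gtrsim N^{4/d}$. For $d\ge5$ and large $N$, this happens before $T$ reaches $N$.

### 4.2 Conditional Expected Regret Bounds

Let $Y_T=\mathbb E[R_T\mid\{\zeta_t\}_{t\ge1}]$. Takeno et al. (2024, Theorem 4.3) show that, with high probability, $Y_T$ is at most of order $\sqrt{T\log T}$ on a fixed finite domain. We identify its limit.

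**Theorem 4.4.** Run IRGP-UCB with $\lambda=1/2$ and any fixed $s\ge0$. There is a constant $C$ such that, for every $\delta\in(0,1)$,
$$
\Pr\Big(\forall T\ge3:\ \big|Y_T-\kappa\sigma^2\log^2T\big|\le\frac C\delta\log^{9/5}T\Big)\ge1-\delta .
$$
In particular, $Y_T/\log^2T\to\kappa\sigma^2$ almost surely.

The proof, in Appendix B, uses the fact that Theorem 4.2 applies to each realization of $\{\zeta_t\}$. No realization can do much better than the average, so few can do much worse.

### 4.3 Expected Regret with Other Confidence Parameters

We now compare IRGP-UCB with deterministic schedules and with other exponential rates.

**Theorem 4.5.** Suppose that $K$ is nonsingular.

1. GP-UCB with any deterministic nondecreasing sequence $\{\beta_t\}$ satisfies
$$
\liminf_{T\to\infty}\mathrm{BCR}_T/\log^2T\ge2\kappa\sigma^2 .
$$
For $\beta_t=2\log(t+1)$, the ratio converges to $2\kappa\sigma^2$.
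2. IRGP-UCB with $\lambda<1/2$ satisfies $\mathrm{BCR}_T/\log^2T\to\kappa\sigma^2/(2\lambda)$.
3. IRGP-UCB with $\lambda>1/2$ satisfies $\mathrm{BCR}_T\ge T^{1-1/(2\lambda)-o(1)}$.

Appendix C gives the proof. It also shows that a constant $\beta_t$ incurs linear regret for every nonsingular $K$, extending Theorem 4.6 of Takeno et al. (2024).

Monotonicity is essential in the first statement. By Theorem 4.4, almost every realization of $\{\zeta_t\}$ is an asymptotically optimal deterministic schedule. The benefit of randomization thus comes from using large confidence parameters only rarely, at the right frequency.

## 5 Conclusion

On every finite domain, IRGP-UCB attains the smallest possible coefficient of $\log^2T$ in the Bayesian regret. It does so without knowing the horizon or changing the distribution of its confidence parameter. For nonsingular kernel matrices, it asymptotically halves the regret of the best nondecreasing GP-UCB schedule.

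The remainders in Theorems 4.1 and 4.2 do not match, so the second-order term for IRGP-UCB remains open. Our results also do not address continuous domains, or tail bounds for $R_T$ with logarithmic dependence on the failure probability.

## A Proofs for Expected Regret Bounds

### A.1 Proof of Theorem 4.1

It suffices to consider large $T$. We use the variable $B\ge1$ of Lemma D.2, which bounds $|Z_t(x)|$ for all $x$ and $t\le T$.

**Step 1: the sum of the $\xi_t$.** Let $\Xi=\sum_{t\le T}\xi_t$ and $D=\min_{x\ne z\in\mathcal V}|f(x)-f(z)|$. Suppose that $I_t=1$ and $n=n_{t-1}(x_t)\ge1$. By (3) and Lemma D.2, a witness $y$ satisfies
$$
D\le|f(y)-f(x_t)|\le(b_t+2B)\sigma_{t-1}(x_t)\le(b_t+2B)\sigma/\sqrt n .
$$
Put $n_\star=(4B\sigma/D)^2$. If $n>n_\star$, then $b_t\ge4B\sqrt{n/n_\star}-2B\ge\sqrt{n/n_\star}$. So for every $n\ge1$,
$$
\sigma_{t-1}(x_t)\min\{1,\zeta_t^{-1}\}\le\sigma n^{-1/2}\min\{1,n_\star/n\}.
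$$
The right side decreases in $n$. By comparison with an integral, its sum over $1\le n\le T$ is at most $\sigma\min\{2\sqrt T,4\sqrt{n_\star}\}$. The first query of each input contributes at most $1$. Hence (5), Lemma D.2, and Lemma D.3(a) give
$$
\mathbb E[\Xi]\le C+C\,\mathbb E\big[B\min\{\sqrt T,1/D\}\big]=O(L\sqrt\ell). \tag{7}
$$

**Step 2: counting queries.** Set $\eta=L^{-1/2}\le1/2$. Call iteration $t$ *covered* if
$$
(1-\eta)r_t\le(b_t+2B)\sigma_{t-1}(x_t).
$$
By (4), an iteration that is not covered has $r_t\le\xi_t/\eta$. Let $m_z$ be the number of covered queries of $z$ up to time $T$. Then
$$
R_T\le\sum_{z\ne x^*}\Delta_zm_z+\Xi/\eta,\qquad\mathbb E[\Xi/\eta]=O(L^{3/2}\sqrt\ell). \tag{8}
$$

Suppose that $\Delta_z\ge T^{-1/2}$, and define $u_z\ge0$ by $u_z^2=s+\lambda^{-1}\log(T\min\{\Delta_z,1\}^2)$. A covered query of $z$ with $b_t\le u_z$ requires $n_{t-1}(z)\le\sigma^2(u_z+2B)^2/((1-\eta)\Delta_z)^2$. Therefore
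$$
m_z\le1+\frac{\sigma^2(u_z+2B)^2}{(1-\eta)^2\Delta_z^2}+\#\{t\le T:b_t>u_z\}.
$$
Given $\theta$, the last term has mean $\max\{\Delta_z^{-2},1\}$. Using $u_z^2=O(L)$, $(1-\eta)^{-2}\le1+6\eta$, and $\mathbb E[B^2\mid\theta]\le C(1+\|\theta\|^2)\ell$, we obtain
$$
\mathbb E[\Delta_zm_z\mid\theta]\le\frac{\sigma^2\log_+(T\min\{\Delta_z,1\}^2)}{\lambda\Delta_z}+C(1+\|\theta\|^2)\sqrt{L\ell}\,\min\Big\{\sqrt T,\frac1{\Delta_z}\Big\}+2\Delta_z . \tag{9}
$$
This also holds when $0<\Delta_z<T^{-1/2}$, because then $\Delta_zm_z\le\sqrt T$.

**Step 3: averaging over the prior.** Fix distinct $x,z\in\mathcal V$ and integrate (9) over $\{x^*=x\}$. By Lemma D.3(a), the last two terms contribute $O(L^{3/2}\sqrt\ell)$. In the first term, the region $\Delta_z>1$ contributes $O(L)$. On the remaining region, we use Lemma D.3(c) with $A=0$ and the identity
$$
\int_{T^{-1/2}}^1\frac{\log(Tu^2)}u\big(\rho_{xz}+O(u)\big)\,du=\frac{\rho_{xz}L^2}4+O(L). \tag{10}
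$$
This yields
$$
\mathbb E\big[\Delta_zm_z\mathbf 1\{x^*=x\}\big]\le\frac{\sigma^2\rho_{xz}}{4\lambda}L^2+O(L^{3/2}\sqrt\ell).
$$
Summed over $(x,z)\in\mathcal P$, the leading terms give $\kappa\sigma^2L^2/(2\lambda)$.

**Step 4: pairs outside $\mathcal P$.** It remains to show that a pair with $\phi_z=c\phi_x$ contributes only to the remainder. Let $R'$ be the total regret from queries of inputs ranked third or lower in $\mathcal V$. For any such input $w$, (9) is at most $CL(1+\|\theta\|^2)/\Delta'+2\Delta_w$. The uncovered queries cost at most $\Xi/\eta$ in total. Lemma D.3(b) and (8) thus give $\mathbb E[R']=O(L^{3/2}\sqrt\ell)$.

Suppose that $x^*=x$. If $z$ is not second best, then $\Delta_zm_z\le R'$. Otherwise, let $n'$ count the queries outside $\{x,z\}$ up to time $T$, so that $\Delta_zn'\le R'$.

For $2n'+2\le t\le T$, one of $x,z$ has been queried at least $t/4$ times before iteration $t$. Since $\sigma_{t-1}(z)=|c|\sigma_{t-1}(x)$, we get $\sigma_{t-1}(z)\le2\sigma\max\{1,|c|\}/\sqrt t$. The definition of a covered query then gives
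$$
\Delta_zm_z\le\Delta_z+2R'+\Delta_z\,\#\big\{t\le T:\ t\le C(b_t+2B)^2/\Delta_z^2\big\}.
$$
The $b_t$ are identically distributed and independent of $(\theta,B)$. Given $\theta$, the count therefore has mean at most $\min\{T,\,C\,\mathbb E[(b_1+2B)^2\mid\theta]/\Delta_z^2\}$.

Since $\min\{T\Delta_z,1/\Delta_z\}\le\min\{\sqrt T,1/\Delta_z\}$, Lemmas D.2 and D.3(a) bound the expectation of the last term by $O(L\ell)$. The pair contributes $O(L^{3/2}\sqrt\ell)$, and (8) completes the proof. ∎

### A.2 Proof of Theorem 4.2

By enlarging $C$, we may assume that $T$ is large. We may then also assume $\mathrm{BCR}_T\le L^3$, since otherwise the claim is immediate. Write $R(\theta)=\mathbb E[R_T\mid\theta]$, and let $P_\theta$ be the law of the history given $\theta$. The algorithm may query any element of $\mathcal X$.

**Step 1: an alternative function.** Fix $(x,z)\in\mathcal P$. Choose $g$ with $\phi_x^\top g=0$ and $\phi_z^\top g=1$, and set $A=1+\max_{w\in\mathcal X}(\phi_w^\top g)^2\ge2$. Let $U=(\phi_x-\phi_z)^\top\theta$. Using the event in Lemma D.3(c), define
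$$
F_{xz}=E^A_{xz}\cap\{T^{-1/2}\le U\le1\}.
$$
On $F_{xz}$, the best and second-best elements of $\mathcal V$ are $x$ and $z$. These sets are therefore disjoint.

Put $\eta=1/L$ and $\theta'=\theta+(1+\eta)Ug$. The linear map $\theta\mapsto\theta'$ has determinant $-\eta$, and $(\phi_z-\phi_x)^\top\theta'=\eta U$. For $\theta\in F_{xz}$ and every $w\in\mathcal X$,
$$
(\phi_w^\top g)^2\le\frac{\Delta_w(\theta)}U,\qquad\frac{\Delta_w(\theta)}U+\frac{\Delta_w(\theta')}{\eta U}\ge1. \tag{11}
$$
To check this, suppose first that $\phi_w=(1-\alpha)\phi_x+\alpha\phi_z$ with $\alpha\in[0,1]$. Then $\phi_w^\top g=\alpha$, $\Delta_w(\theta)=\alpha U$, and $\Delta_w(\theta')\ge(1-\alpha)\eta U$. For every other $w$, both inequalities follow from $\Delta_w(\theta)\ge AU$.

**Step 2: change of measure.** Let $\theta\in F_{xz}$. Lemma D.4 and (11) give
$$
\mathrm{KL}(P_\theta,P_{\theta'})\le\frac{(1+\eta)^2\,U\,R(\theta)}{2\sigma^2}.
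$$
Consider the event $\{\sum_{t\le T}\Delta_{x_t}(\theta)\ge TU/2\}$. On its complement, (11) implies $\sum_{t\le T}\Delta_{x_t}(\theta')\ge\eta TU/2$. Lemma D.4 therefore yields
$$
R(\theta)+R(\theta')\ge\frac{\eta TU}4\exp\Big(-\frac{(1+\eta)^2UR(\theta)}{2\sigma^2}\Big). \tag{12}
$$

**Step 3: integration.** Let $p_0$ be the density of $\mathcal N(0,I)$. Define
$$
J=\Big|\log\frac{p_0(\theta')}{p_0(\theta)}\Big|,\qquad Q=U\Big(R(\theta)+R(\theta')\frac{p_0(\theta')}{p_0(\theta)}\Big).
$$
On $F_{xz}$, we have $J\le CU(1+\|\theta\|)$ and $U(R(\theta)+R(\theta'))\le e^JQ$. Take logarithms in (12) and use $\log Q\le4\log L+Q/L^4$. This gives
$$
\frac{(1+\eta)^2}{2\sigma^2}R(\theta)\ge\frac{\log(TU^2)}U-\frac{\log(4L^5)}U-\frac JU-\frac Q{L^4U}.
$$

Integrate over $F_{xz}$ against $p_0$. By Lemma D.3(c) and (10), the first term gives $\rho_{xz}L^2/4+O(L)$ and the second gives $O(L\ell)$. The third gives $O(1)$. By the change of variables $\theta\mapsto\theta'$, the fourth is at most $L^{-4}(1+1/\eta)\mathrm{BCR}_T\le2$.

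Since $(1+\eta)^{-2}\ge1-2/L$, we conclude that
$$
\mathbb E[R(\theta)\mathbf 1_{F_{xz}}]\ge\tfrac12\sigma^2\rho_{xz}L^2-O(L\ell).
$$
None of the constants depends on the algorithm. Summing over $\mathcal P$ proves the theorem. ∎

### A.3 Proof of Theorem 4.3

Write $w_t=\sigma_{t-1}(x_t)\le1$ and $\Gamma=C_1\gamma_T$, and note that $h\ge2$. Define $S=\sum_{t\le T}w_t\mathbf 1\{\Delta\le4hw_t\}$. By (1),
$$
S\le\min\{\sqrt{T\Gamma},\ 4h\Gamma/\Delta\}. \tag{13}
$$

**Step 1: exploratory queries indicate a small gap.** Condition on $(\mathcal H_{t-1},b_t)$, and suppose that $I_t=1$ with witness $y$. Consider the event that $|Z_t(x_t)|\le2$, $|Z_t(y)|\le2$, and $Z_t(x)\le b_t$ for all other $x\in\mathcal V$. For $N>2$, the identity $e^{-s/2}=2/N$ and the inequality $1-e^{-u}\le\sqrt u$ give
$$
(N-2)\bar\Phi(\sqrt s)\le\frac{2(1-e^{-s/2})}{\sqrt{2\pi s}}\le\frac1{\sqrt\pi}.
$$
For every $N\ge2$, the event thus has probability at least $1-\pi^{-1/2}-4\bar\Phi(2)>1/3$.

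On this event, the selection rule and (3) show that all values of $f$ are at most $\mu_{t-1}(x_t)+(b_t+2)w_t$. Both $f(x_t)$ and $f(y)$ are at least $\mu_{t-1}(x_t)-2w_t$. Hence $\Delta\le(b_t+4)w_t$. Since $\Pr(b_t>h)=1/(2T^2)$ and $h+4\le4h$, inequality (5) gives
$$
\sum_{t\le T}\mathbb E[\xi_t]\le3\sum_{t\le T}\mathbb E\big[w_t\mathbf 1\{\Delta\le(b_t+4)w_t\}\big]\le3\,\mathbb E[S]+\frac3{2T}.
$$

**Step 2: the first bound.** The event $\{b_t\le h,\ \max_x|Z_t(x)|\le h\}$ fails with probability at most $3/(2T^2)$. When it holds, (4) gives $r_t\le\xi_t+2hw_t$. Since $r_t$ is either zero or at least $\Delta$,
$$
r_t\le2\xi_t+4hw_t\mathbf 1\{\Delta\le4hw_t\}.
$$
Also, $\mathbb E[r_t^2]\le4\,\mathbb E[\max_xf(x)^2]\le8(1+\log N)$. By the Cauchy–Schwarz inequality, the failures contribute at most $\sqrt{12(1+\log N)}\le\sqrt6\,h$ in total. Thus
$$
\mathrm{BCR}_T\le(4h+6)\mathbb E[S]+3/T+\sqrt6\,h\le7h\,\mathbb E[S]+3h .
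$$
Together with (13), this is the first bound.

**Step 3: the probability of a small gap.** Let $M(\theta)=\max_x\phi_x^\top\theta$, and let $\tilde\theta$ be an independent copy of $\theta$. Fix $\varepsilon>0$ and put $\omega=\varepsilon/d_{\min}$. If $z$ is second best under $\theta$, then
$$
M(\theta+\omega\tilde\theta)\ge M(\theta)+\omega\phi_{x^*}^\top\tilde\theta+\big(\omega(\phi_z-\phi_{x^*})^\top\tilde\theta-\Delta\big)_+ .
$$
Taking expectations gives
$$
\big(\sqrt{1+\omega^2}-1\big)\mathbb E[M(\theta)]\ge\varepsilon\,\psi(1)\Pr(\Delta\le\varepsilon).
$$
Since $0\le\mathbb E[M(\theta)]\le\sqrt{2\log N}$ and $\psi(1)>0.083$, we obtain $\Pr(\Delta\le\varepsilon)\le\bar\rho\,\varepsilon$ with $\bar\rho=9\sqrt{\log N}/d_{\min}^2$.

Let $a=\sqrt{T/\Gamma}/(4h)$. By (1), $\Gamma\ge\max_xk(x,x)\ge d_{\min}^2/4$. Together with $d_{\min}\le2$, this gives $a/\bar\rho\le\sqrt T/e$. Therefore
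$$
\mathbb E[\min\{a,1/\Delta\}]\le\int_0^a\min\{1,\bar\rho/u\}\,du\le\bar\rho\big(1+\log_+(a/\bar\rho)\big)\le\bar\rho L .
$$
Multiplying by $28h^2\Gamma$ gives the second bound. ∎

## B Proof for Conditional Expected Regret Bounds

For each realization of $\{\zeta_t\}$, the value $Y_T$ is the BCR of a deterministic algorithm. Theorem 4.2 thus gives $Y_T\ge a_T:=\kappa\sigma^2L^2-CL\ell$. This proves the lower half of Theorem 4.4. By Theorem 4.1, the nonnegative variable $Y_T-a_T$ has mean $O(L^{3/2}\sqrt\ell)$.

Let $T_j=\lceil e^{j^5}\rceil$ for $j\ge1$. Markov's inequality gives
$$
\Pr\big(Y_{T_j}-a_{T_j}>C'j^9/\delta\big)\le\frac{C\delta}{C'}\,j^{-3/2}\sqrt{\log(j+1)} .
$$
For large enough $C'$, these probabilities sum to at most $\delta$.

Suppose that none of these events occurs, and let $T_j\le T\le T_{j+1}$. The sequence $Y_T$ is nondecreasing, and $\log^2T_{j+1}-\log^2T_j=O(j^9)$. Hence
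$$
Y_T\le Y_{T_{j+1}}\le\kappa\sigma^2L^2+C''j^9/\delta\le\kappa\sigma^2L^2+C''L^{9/5}/\delta .
$$
Since $\delta$ is arbitrary, the almost sure limit follows. ∎

## C Proofs for Other Confidence Parameters

In this appendix, $K$ is nonsingular. The sequence $\{\beta_t\}$ may be random, but is independent of $f$ and the noise. Constants may also depend on this sequence's law and on $\varepsilon$.

The posterior precision matrix of $f$ is $K^{-1}+\sigma^{-2}\mathrm{diag}(n_t)$. The posterior variance of $f(z)$ given all other function values is therefore
$$
\tau_t^2(z)=\big((K^{-1})_{zz}+n_t(z)/\sigma^2\big)^{-1}. \tag{14}
$$
This is a lower bound on $\sigma_t^2(z)$ and on the posterior variance of $f(z)-f(y)$ for $y\ne z$.

The first lemma gives the cost of small confidence parameters.

**Lemma C.1.** Let $\bar\beta_t=\max_{i\le t}\beta_i$ and $\bar r_t=\mathbb E[r_t\mid\mathcal H_{t-1},\beta_t]$. For every $\varepsilon>0$, GP-UCB almost surely satisfies
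$$
\liminf_{t\to\infty}\bar r_t\,e^{(1+\varepsilon)\bar\beta_t/2}>0 .
$$

*Proof.* For $z\ne x_t$, we have $r_t\ge(f(z)-f(x_t))_+$. Hence
$$
\bar r_t\ge\tau_{t-1}(z)\,\psi\big(m/\tau_{t-1}(z)\big)\quad\text{whenever } m\ge\mu_{t-1}(x_t)-\mu_{t-1}(z). \tag{15}
$$
The posterior means are $L^2$-bounded martingales, so their paths are almost surely bounded. If some $z$ is queried only finitely often, (14) and (15) give $\liminf\bar r_t>0$.

Otherwise, let $\bar y_t$ be the vector of sample means. The strong law of large numbers gives
$$
\mu_t=\big(I+\sigma^2\mathrm{diag}(n_t)^{-1}K^{-1}\big)^{-1}\bar y_t\to f .
$$
Let $z$ be second best and fix $\alpha\in(0,1)$. For large $t$, a query of $z$ requires $\beta_t^{1/2}\sigma_{t-1}(z)\ge(1-\alpha)\Delta$. Lemma D.2 and (14) then imply
$$
\tau_{t-1}^{-2}(z)\le O(1)+\frac{\bar\beta_t}{(1-\alpha)^2\Delta^2},
$$
where the $O(1)$ term depends on the sample path.

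For large $t$, if $x_t\ne x^*$, then $\bar r_t\ge\max_x\mu_{t-1}(x)-\mu_{t-1}(x_t)\ge\Delta/2$. If $x_t=x^*$, apply (15) with $m=(1+\alpha)\Delta$. There is $c_\alpha>0$ with $\psi(u)/u\ge c_\alpha e^{-(1+\alpha)u^2/2}$ for all $u>0$. Thus
$$
\bar r_t\ge c\exp\Big(-\frac{(1+\alpha)^3}{2(1-\alpha)^2}\bar\beta_t\Big)
$$
for a path-dependent $c>0$. Choosing $\alpha$ small completes the proof. ∎

The second lemma gives the cost of large confidence parameters. For $\varepsilon\in(0,1/4)$, define
$$
\mathcal G_T=\{B\le L^{1/4},\ T^{-1/2+\varepsilon}\le\Delta\le1\}.
$$

**Lemma C.2.** Fix $0<c_1<c_2$. Suppose that $\mathcal G_T$ holds, that $\beta\in[c_1L,c_2L]$, and that $\beta_t\ge\beta$ for at least $L^2/\Delta^2$ iterations in $(T/2,T]$. Then
$$
R_T\ge(1-o(1))\sigma^2\beta/\Delta,
$$
where the $o(1)$ term is deterministic and uniform in $\beta$.

*Proof.* We may assume $R_T<L^2/\Delta$. Then fewer than $L^2/\Delta^2\le L^2T^{1-2\varepsilon}$ queries are suboptimal. So one of the specified iterations has $x_t=x^*$, and $n_{t-1}(x^*)\ge T/4$ for large $T$. For the second-best input $z$, the selection rule gives
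$$
(\beta_t^{1/2}-B)\sigma_{t-1}(z)\le\Delta+(\beta_t^{1/2}+B)\sigma_{t-1}(x^*).
$$
Since $B=o(\sqrt\beta)$,
$$
\sigma_{t-1}(z)\le\frac\Delta{\sqrt\beta-B}+\frac{6\sigma}{\sqrt T}=(1+o(1))\frac\Delta{\sqrt\beta}.
$$
By (14), $n_T(z)\ge(1-o(1))\sigma^2\beta/\Delta^2$. Each of these queries costs $\Delta$. ∎

**Proof of Theorem 4.5.** We use two facts when integrating Lemma C.2.

First, the events $E^2_{xz}$ of Lemma D.3(c) are disjoint, and $\Delta=f(x)-f(z)$ on each. The density of $\Delta$ at $u\in(0,1]$ is therefore at least $2\kappa-O(u)$.

Second, Markov's inequality and Lemmas D.2 and D.3(a) give
$$
\mathbb E\big[\mathbf 1\{B>L^{1/4}\}\min\{\sqrt T,1/\Delta\}\big]=O(\sqrt L\,\ell).
$$
Restricting to $B\le L^{1/4}$ thus costs only $o(L^2)$ in the integrals below.

*Statement 1.* By Lemma C.1 and Fatou's lemma, $\mathbb E[r_t]\ge ce^{-(1+\varepsilon)\beta_t/2}$ for some $c>0$ and all large $t$. By monotonicity, for large $T$,
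$$
\mathrm{BCR}_T\ge c'Te^{-(1+\varepsilon)\beta_T/2}. \tag{16}
$$
In particular, a constant parameter gives linear regret.

Consider any subsequence along which $\mathrm{BCR}_T=O(L^2)$. Applying (16) at time $\lfloor T/2\rfloor$ shows that, eventually along this subsequence, $\beta_t\ge(2-3\varepsilon)L$ for all $t>T/2$. Lemma C.2 gives
$$
\begin{aligned}
\mathrm{BCR}_T&\ge\sigma^2(2-3\varepsilon)L\int_{T^{-1/2+\varepsilon}}^1\frac{2\kappa}u\,du-o(L^2)\\
&=(2-3\varepsilon)(1-2\varepsilon)\kappa\sigma^2L^2-o(L^2).
\end{aligned}
$$
Letting $\varepsilon\downarrow0$ proves the lower bound.

For $\beta_t=2\log(t+1)$, define $\xi_t$ as in Lemma 4.1 with $b_t=\beta_t^{1/2}$. Then (4) and (6) still hold, and (6) gives $\xi_t\le(\bar Z_t-b_t)_+$. Hence $\mathbb E[\xi_t]\le N\psi(b_t)\le N/(t+1)$ and $\mathbb E[\Xi]=O(L)$.

Now repeat Steps 2 and 3 of Appendix A.1 with $u_z=\beta_T^{1/2}$, so that no iteration has $b_t>u_z$. All pairs of distinct inputs belong to $\mathcal P$, and the leading term becomes
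$$
\sigma^2\beta_T\sum_{(x,z)\in\mathcal P}\rho_{xz}\int_{T^{-1/2}}^1\frac{du}u=(2\kappa\sigma^2+o(1))L^2 .
$$

*Statement 2.* The upper bound is Theorem 4.1. For the lower bound, take $\beta=\lambda^{-1}\log(T\Delta^2/L^3)$. For large $T$, this lies in $[\varepsilon L/\lambda,L/\lambda]$ whenever $T^{-1/2+\varepsilon}\le\Delta\le1$.

Given such an $f$, the number of $t\in(T/2,T]$ with $\zeta_t\ge\beta$ is binomial with mean at least $L^3/(2\Delta^2)$. By Chebyshev's inequality, it is at least $L^2/\Delta^2$ with probability $1-O(L^{-3})$. Lemma C.2 gives
$$
\begin{aligned}
\mathrm{BCR}_T&\ge\frac{2\kappa\sigma^2}\lambda\int_{T^{-1/2+\varepsilon}}^1\frac{\log(Tu^2/L^3)}u\,du-o(L^2)\\
&=(1-4\varepsilon^2)\frac{\kappa\sigma^2}{2\lambda}L^2-o(L^2).
\end{aligned}
$$
Let $\varepsilon\downarrow0$.

*Statement 3.* By the Borel–Cantelli lemma, almost surely $\max_{i\le t}\zeta_i\le(1+\varepsilon)\lambda^{-1}\log t$ for all large $t$. Lemma C.1 and Fatou's lemma give $\mathbb E[r_t]\ge c\,t^{-(1+\varepsilon)^2/(2\lambda)}$ for all large $t$. Summing over $t$ proves the claim, since $\varepsilon$ is arbitrary. ∎

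## D Auxiliary Lemmas

**Lemma D.1.** IRGP-UCB almost surely queries only elements of $\mathcal V$.

*Proof.* As a function of the feature vector, the UCB is a linear function plus $b_t(\phi^\top\Lambda_{t-1}^{-1}\phi)^{1/2}$, and $b_t>0$ almost surely. Suppose that a maximizer is a convex combination, with positive weights, of at least two distinct vertices. By convexity, those vertices are also maximizers and the triangle inequality is an equality. They therefore lie on one ray from the origin.

The UCB is positively homogeneous, so equal values at two distinct points of this ray force it to vanish on the ray. Then $b_t=-\mu_{t-1}(x)/\sigma_{t-1}(x)$ for some $x$ with $\phi_x\ne0$, which has probability zero. Thus every maximizer has a vertex as its feature vector, and the first maximizer lies in $\mathcal V$. ∎

For the next lemma, realize the noise as an i.i.d. array in which $\epsilon_{x,j}$ is used at the $j$-th query of $x$. This does not change the law of $f$ and the history. Let $S_{x,n}=\sum_{j\le n}\epsilon_{x,j}$ and
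$$
B=1+\|\theta\|+\Big(\sum_{x\in\mathcal X}\max_{1\le n\le T}\frac{S_{x,n}^2}{n\sigma^2}\Big)^{1/2}.
$$
The pair $(\theta,B)$ is independent of $\{\zeta_t\}$.

**Lemma D.2.** For every algorithm, every $x$, and $0\le t\le T$,
$$
n_t(x)\sigma_t^2(x)\le\sigma^2,\qquad|f(x)-\mu_t(x)|\le B\sigma_t(x).
$$
Moreover, $\mathbb E[B^2\mid\theta]\le C(1+\|\theta\|^2)\ell$.

*Proof.* With $a=\Lambda_t^{-1}\phi_x$, we have
$$
\sigma_t^2(x)=\|a\|^2+\sigma^{-2}\sum_zn_t(z)(a^\top\phi_z)^2,
$$
$$
\mu_t(x)-f(x)=-a^\top\theta+\sigma^{-2}\sum_z(a^\top\phi_z)S_{z,n_t(z)} .
$$
Keeping only the term $z=x$ in the first identity, where $a^\top\phi_x=\sigma_t^2(x)$, proves the variance bound. The Cauchy–Schwarz inequality applied to the second identity proves the error bound.

Apply the Gaussian maximal inequality on each block $2^j\le n<2^{j+1}$. This gives
$$
\Pr\Big(\max_{1\le n\le T}\frac{S_{x,n}^2}{n\sigma^2}>u\Big)\le2(1+\log_2T)e^{-u/4}.
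$$
Integrating the minimum of this bound and $1$ shows that the maximum has mean $O(\ell)$. The noise is independent of $\theta$, so the last claim follows. ∎

**Lemma D.3.** Let $x,z\in\mathcal V$ be distinct and let $U=f(x)-f(z)$.

(a) $\mathbb E\big[(1+\|\theta\|^2)\min\{\sqrt T,1/|U|\}\big]=O(L)$.

(b) $\mathbb E\big[(1+\|\theta\|^2)/\Delta'\big]<\infty$.

(c) For fixed $A\ge0$, define
$$
E^A_{xz}=\big\{U>0,\ \ f(x)-f(w)\ge AU\ \text{ for all }w\in\mathcal X\text{ with }\phi_w\notin[\phi_x,\phi_z]\big\}.
$$
The measure $\Pr(U\in du,\ E^A_{xz})$ has density $\rho_{xz}+O(u)$ on $(0,1]$. Also, $E^0_{xz}=\{x^*=x\}$ up to a null set.

*Proof.* (a) Write $U=\|\phi_x-\phi_z\|G$ with $G$ standard normal. Then $\mathbb E[1+\|\theta\|^2\mid G]=N+G^2$. The claim follows from $\int_0^1\min\{\sqrt T,1/u\}\,du=1+L/2$.

(b) Three distinct vertices are affinely independent. If $x_1,x_2,x_3$ are the three best elements of $\mathcal V$, then $\Delta'\ge c\|\Pi\theta\|$ for a constant $c>0$. Here $\Pi$ projects onto the plane spanned by $\phi_{x_1}-\phi_{x_2}$ and $\phi_{x_1}-\phi_{x_3}$. The inverse norm is locally integrable in two dimensions. Summing over the finitely many triples proves the claim.

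(c) Write $f(x)-f(w)=c_wU+G_w$, where the Gaussian vector $(G_w)$ is independent of $U$. Since $\phi_x$ and $\phi_z$ are vertices, their line meets the polytope exactly in $[\phi_x,\phi_z]$. Thus $G_w$ has positive variance for every $w$ appearing in $E^A_{xz}$, and $G_w=0$ for the other $w$.

Let $p_U$ be the density of $U$. The density in question is
$$
p_U(u)\,\Pr\big(G_w\ge(A-c_w)u\ \text{ for all }w\text{ with }\phi_w\notin[\phi_x,\phi_z]\big).
$$
This expression equals $\rho_{xz}$ at $u=0$. It is Lipschitz in $u$, because each of these $G_w$ has a bounded density. Finally, when $U>0$, no input on the segment has a larger value than $x$. This gives the statement about $E^0_{xz}$. ∎

**Lemma D.4 (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2).** Let $P_\theta$ and $P_{\theta'}$ be the laws of the first $T$ iterations of one algorithm under two parameters. Then
$$
\mathrm{KL}(P_\theta,P_{\theta'})=\sum_{w\in\mathcal X}\mathbb E_\theta[n_T(w)]\,\frac{(\phi_w^\top(\theta-\theta'))^2}{2\sigma^2}.
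$$
Moreover, every event $E$ satisfies the Bretagnolle–Huber inequality
$$
P_\theta(E)+P_{\theta'}(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P_\theta,P_{\theta'})\big).
$$
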